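# Sharp rate thresholds for periodic event-triggered control of globally Lipschitz plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khojasteh, Hedayatpour and Franceschetti found a packet size, governed by the Lipschitz constant, that renders a scalar nonlinear plant input-to-state practically stable (ISpS) under periodic event-triggering and bounded delay. We show that the relevant quantity is instead the least slope of long chords of the vector field. A globally Lipschitz scalar plant whose large states can be pushed inward can be made ISpS when the capacity of packets and silences exceeds the positive part of this slope. Under large additive disturbances, no smaller capacity suffices. For globally Lipschitz vector plants that can be steered arbitrarily fast, we find the exact threshold for keeping the estimation error proportional to a known bound on the initial state and on an additive disturbance. No hyperbolicity or genericity is assumed. The same threshold is exact for ISpS if, in addition, the input enters linearly and the drift is positively homogeneous up to a bounded term. The schemes may use large, rapidly switching inputs.

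## I. Introduction

An event-triggered sensor informs the controller both by what it sends and by when it stays silent. For linear plants, this can bring the data payload rate below the entropy rate of the plant [2]–[4]. For nonlinear plants with disturbances, it is less clear what should take the place of the entropy rate.

The work [1] considers a scalar plant with Lipschitz constants $L_x,L_w$, a disturbance bounded by $M$, and a delay bounded by $\gamma$. The sensor may send $g$ bits every $T=\alpha+\gamma$ seconds. By [1, Thm. 1], an estimation error that starts below $J$ is at most $J$ after every reception if
$$2^g\ \ge\ \frac{Je^{L_xT}+\frac{L_wM}{L_x}(e^{L_xT}-1)}{J-\frac{L_wM}{L_x}(e^{L_x\gamma}-1)}\;e^{L_x\gamma}\tag{1}$$
and the denominator is positive. ISpS follows when some feedback is input-to-state stabilizing (ISS) with respect to the estimation error and the disturbance. Condition (1) forces $2^g\ge e^{L_x(T+\gamma)}$. No converse is given, and vector plants are left open.

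The works [5], [6] also give sufficient rates for nonlinear plants in terms of Lipschitz constants. The works [7]–[9] handle disturbances of unknown size, mainly for linear plants. Exact nonlinear rates are known for undisturbed plants near an equilibrium [10] and on uniformly hyperbolic control sets [11], and lower bounds are known under partial hyperbolicity [12]. To our knowledge, no exact rate was known for the problem of [1].

Our first contribution is that rate. Let $h\le L_x$ be the positive part of the least slope of long chords of the vector field. Under hypotheses weaker than those of [1], and for $\alpha>0$, ISpS is achievable when
$$2^g+1>e^{hT}.$$
For additive disturbances it is impossible under the strict reverse inequality (Theorem 1). We also find the least payload rate (Corollary 1). When the control authority is unlimited, $h$ replaces $L_x$ for each prescribed $J$ and $M$ as well (Theorem 2). In an example where [1] uses 15 bits, 4 bits give the same $J$, and 3 bits is the minimum for ISpS.

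Our second contribution is the exact threshold, in every dimension, for a guarantee of the type in [1, Thm. 1]: an error bound proportional to the disturbance bound (Theorem 3). It holds for additively disturbed plants that can be steered arbitrarily fast. The converse rests on a lemma about minors of matrix products (Lemma 4), which takes the place of hyperbolicity.

Several ingredients are borrowed. The count of words with a free symbol is that of [4]. Zooming out after an overflow follows [7], [8]. Covering a set by cells with one input each, at a cost given by positive Lyapunov exponents, follows [10], [11]. Smoothing a nonlinearity by dither is classical [13]. The cancellation in products $\Phi Q\Phi$ is used in [14] for the lower spectral radius. A different large-scale entropy, for uncontrolled maps, appears in [15].

Notation and proofs are collected in the Appendix.

## II. System model

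We use the periodic event-triggering architecture of [1], with $T=\alpha+\gamma$ and $\alpha>0$. At each *slot* $kT$, $k\ge0$, the sensor either stays silent or sends a packet of $g\ge1$ bits. The packet arrives intact at a time $t_c\in[kT,kT+\gamma]$.

A *scheme* consists of a sensor and a controller, both deterministic and causal. The sensor may use the whole past, including past delays. The controller computes the input $u(t)$ and an estimate $\hat x(t)$ from the packets and their arrival times. The estimation error is $z=x-\hat x$, and the payload rate of a run is
$$R_s=\limsup_{t\to\infty}\ \frac gt\,\#\{\text{packets sent in }[0,t]\}.$$

For $p>0$, a *$(g,p)$-scheme* uses at most $pm+c$ of the first $m$ slots, for all $m$ and all runs. We call the constant $c$ its *burst*. Such a scheme has $R_s\le gp/T$.

There are $W_m(p)=\sum_{j\le pm}\binom mj2^{gj}$ words of $m$ slots with at most $pm$ packets. Let $\eta(q)=-q\ln q-(1-q)\ln(1-q)$. By Stirling's formula,
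$$C(g,p):=\lim_{m\to\infty}\frac{\ln W_m(p)}{mT}=\frac1T\max_{0\le q\le\min\{p,1\}}\big(\eta(q)+qg\ln2\big).\tag{2}$$
This capacity is continuous in $p$, and $C(g,1)=\ln(2^g+1)/T$.

### A. Plant dynamics

The plant is
$$\dot x=f(x,u,w),\qquad x\in\mathbb R^n,\tag{3}$$
where $f$ is continuous and $u,w$ take values in Euclidean spaces. Put $f_0(x,u)=f(x,u,0)$. Solutions with $w=0$ are called *nominal*. The disturbance is *additive* if $f=f_0+w$ with $w\in\mathbb R^n$. The first assumption is in force throughout.

**Assumption 1.** There are $L_x,L_w>0$ such that, for all arguments,
$$|f(x,u,w)-f(\hat x,u,0)|\le L_x|x-\hat x|+L_w|w|.$$

In [1] this is required only for $|x-\hat x|$ below a positive constant. Subdividing a segment shows that the two forms are equivalent.

**Assumption 2** ($n=1$). For each $M\ge0$ and all sufficiently large $|x|$, there is $u$ such that $xf(x,u,w)<0$ for all $|w|\le M$.

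This follows from the ISS assumption of [1]. For additive disturbances it is necessary for ISpS (Appendix K).

**Assumption 3.** For all $x,y\in\mathbb R^n$ and $\delta>0$, some bounded input steers the nominal plant from $x$ to within $\delta$ of $y$ in time at most $\delta$.

For $n=1$ this holds if $f_0(0,\cdot)$ is unbounded above and below. It also holds for $f_0=Ax+B(u+\varphi(x))$ with $(A,B)$ controllable, because the input can cancel $\varphi$ along a planned path.

**Definition 1.** A scheme renders (3) *ISpS* if there are $\beta\in\mathcal{KL}$, $\psi\in\mathcal K_\infty$ and $d_0\ge0$ such that
$$|x(t)|\le\beta(|x(0)|,t)+\psi(|w|_t)+d_0$$
for all $t\ge0$, initial states, disturbances and delays.

For fixed $\gamma$ this is the notion of [1], except that no bound on $w$ or $z(0)$ is given in advance. Our converses for ISpS take the following strong form.

**Definition 2.** The pair $(g,p)$ *fails at level $M$* if the following holds for every scheme with $g$-bit packets and almost every $x(0)$. There are delays and a disturbance with $\|w\|\le M$ for which $x$ is unbounded or $R_s>gp/T$.

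### B. Large-scale entropy rate

Let $f_r(x,u)$ be the mean of $f_0(\cdot,u)$ over the cube of side $r$ centered at $x$. Then $f_r$ and $\partial_xf_r$ are continuous, and
$$|f_r-f_0|\le\sqrt nL_xr,\qquad\|\partial_xf_r\|\le L_x.\tag{4}$$
Let $\mathcal A_r$ be the closed convex hull of all matrices $\partial_xf_r(x,u)$. A cube of side $2r$ splits into cubes of side $r$, so $\mathcal A_{2r}\subset\mathcal A_r$. The sets $\mathcal A_{2^j}$ therefore decrease to a nonempty compact convex set $\mathcal A$.

For a compact convex set $\mathcal B$ of matrices, let $\mathcal S_t(\mathcal B)$ be the set of time-$t$ transition matrices of $\dot\xi=A(s)\xi$, where $A(\cdot)$ is measurable with values in $\mathcal B$. This set is compact. Define
$$\omega(\Phi)=\max_{0\le k\le n}\|\Lambda^k\Phi\|=\prod_{i=1}^n\max\{1,\sigma_i(\Phi)\},\qquad H(\mathcal B)=\lim_{t\to\infty}\frac1t\min_{\Phi\in\mathcal S_t(\mathcal B)}\ln\omega(\Phi).$$
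The limit exists by subadditivity. The *large-scale entropy rate* of the plant is
$$h=H(\mathcal A).\tag{5}$$

For $n=1$ we have $H(\mathcal B)=\max\{0,\min\mathcal B\}$. Hence
$$h=\max\{0,\lambda\},\qquad\lambda=\lim_{r\to\infty}\lambda_r,\qquad\lambda_r=\min\mathcal A_r=\inf_{x,u}\frac{f_0(x+r,u)-f_0(x,u)}{r}.\tag{6}$$
This limit exists because $r\lambda_r$ is superadditive.

## III. Event-triggering control design

Fix a duration $\tau>0$ and put $\kappa=L_w(e^{L_x\tau}-1)/L_x$. If $x$ is a solution and $y$ is a nominal solution with the same input, Gronwall's inequality gives
$$|x(t)-y(t)|\le e^{L_x\tau}|x(0)-y(0)|+\kappa\|w\|,\qquad0\le t\le\tau.\tag{7}$$
An open-loop input can do much better than (7). By moving the state quickly through a large region, it makes the error follow any chosen linear system with matrices in $\mathcal A$.

**Lemma 1.** *Let Assumption 3 hold. Fix $\tau,R,\varepsilon>0$, $M\ge0$, $y_0\in\mathbb R^n$ and a measurable $A:[0,\tau]\to\mathcal A$. There is a bounded input $u$ with two properties.*

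1. *The nominal solution $y$ from $y_0$ satisfies $|y(\tau)|\le\varepsilon$.*
2. *Every solution with $|x(0)-y_0|\le R$ and $\|w\|\le M$ satisfies $|x-y-\xi|\le\varepsilon$ on $[0,\tau]$, where*
$$\dot\xi=A(t)\xi+d(t),\qquad\xi(0)=x(0)-y_0,\qquad d=f(x,u,w)-f_0(x,u).$$

To cope with unknown initial states and disturbances, we use a sequence of quantizers.

**Definition 3.** A *ladder* with $N$ cells and duration $\tau$ consists of

- compact sets $K_0\subset K_1\subset\cdots$ that eventually contain every bounded set;
- numbers $0\le M_1\le M_2\le\cdots$ tending to infinity;
- for each $i\ge1$, a covering $K_i=P_{i1}\cup\dots\cup P_{iN}$ and bounded inputs $u_{i1},\dots,u_{iN}$ on $[0,\tau]$.

We require that $u_{ij}$ gives $x(\tau)\in K_{i-1}$ whenever $x(0)\in K_i$, $\operatorname{dist}(x(0),P_{ij})\le\kappa M_i$ and $\|w\|\le M_i$.

Let $r_i$ be the radius of the largest ball in $K_i$ centered at the origin. After discarding a few levels and lowering the $M_i$, we may assume $r_i>0$ and $\kappa M_i\le r_i/2$. Choose $\nu(i)$ with $r_{\nu(i)}\ge2e^{L_x\tau}r_i$.

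Suppose that $\tau=mT$ and $N<W_m(p)$. Assign distinct words with at most $pm$ packets to the messages $1,\dots,N$ and "overflow". At time $k\tau$, both sides know a level $i_k$ and the input $v_k$ for the block $[k\tau,(k+1)\tau)$. They start with $i_0=1$ and $v_0=0$.

The sensor measures $x_k=x(k\tau)$. It tests whether every solution from $x_k$ with input $v_k$ and $\|w\|\le M_{i_k}$ ends the block in $K_{i_k}$.

- *Success.* If so, it sends an index $j$ such that the nominal solution from $x_k$ ends in $P_{i_kj}$. Then $v_{k+1}=u_{i_kj}$ and $i_{k+1}=\max\{i_k-1,1\}$.
- *Overflow.* Otherwise it sends "overflow". Then $v_{k+1}=0$ and $i_{k+1}=\nu(i_k)$.

Since $\gamma<T$, the controller reads the whole word before the block ends. This is a $(g,p)$-scheme with burst at most $m$, and it needs no acknowledgments.

**Lemma 2.** *This scheme renders (3) ISpS.*

It remains to construct ladders.

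**Lemma 3.** *(a) Let Assumption 3 hold and $C(g,p)>h$. There are $m$, $N<W_m(p)$ and $\Gamma_0>0$ with the following property for $\tau=mT$. Every ball $B_b$, $b>0$, is a union of $N$ sets $P_j$ with bounded inputs $u_j$, such that $u_j$ gives $x(\tau)\in B_{b/2}$ whenever $\operatorname{dist}(x(0),P_j)\le\kappa b/\Gamma_0$ and $\|w\|\le b/\Gamma_0$. In particular, $K_i=B_{2^i}$ and $M_i=2^i/\Gamma_0$ give a ladder.*

*(b) Let $n=1$, let Assumption 2 hold, and let $f_0(0,\cdot)$ be bounded above or below. Then there is a ladder with two cells for every duration $\tau$.*

## IV. Lower bounds

Fix a compact convex set $\mathcal B$ and let $\mathcal S=\bigcup_{t\ge0}\mathcal S_t(\mathcal B)$. This is a semigroup that contains the identity.

A *minor* is a function $\mu(\Phi)=\det(V^\top\Phi U)$, where $U$ and $V$ are real $n\times k$ matrices and $0\le k\le n$. For $k=0$ it is the constant $1$. Call a minor *persistent* if it has no zero on $\mathcal S$. Persistent minors describe slices that a nonlinear flow cannot fold. The next lemma shows that finitely many of them detect all unavoidable expansion.

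**Lemma 4.** *There are persistent minors $\mu_0=1,\mu_1,\dots,\mu_q$ and $c_0>0$ such that*
$$\max_l|\mu_l(\Phi)|\ge c_0e^{H(\mathcal B)t}\qquad\text{for all }t>0\text{ and }\Phi\in\mathcal S_t(\mathcal B).$$

In the next two lemmas, $F(x,u)$ is a vector field such that $F$ and $\partial_xF$ are continuous.

**Lemma 5.** *There are $c>0$ and numbers $\varepsilon(t)>0$ with the following property. Suppose that $\operatorname{dist}(\partial_xF,\mathcal B)\le\varepsilon(t)$ everywhere, and let $\phi$ be the time-$t$ map of $\dot x=F(x,u)$ for any fixed input. Then any two balls $X,X'$ of radius $\rho$ satisfy*
$$\operatorname{vol}\big(X\cap\phi^{-1}(X')\big)\le c\rho^ne^{-H(\mathcal B)t}.$$

An additive disturbance can turn $f_0$ into any field at bounded distance from it. This leads to the following converse.

**Lemma 6.** *Let the disturbance be additive. If $|F-f_0|\le M$ and $\partial_xF\in\mathcal B$ everywhere, and $C(g,p)<H(\mathcal B)$, then $(g,p)$ fails at level $M$.*

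## V. Scalar systems

**Theorem 1.** *Let $n=1$, let Assumptions 1 and 2 hold, and let $h$ be given by (6).*

*(a) If $C(g,p)>h$, some $(g,p)$-scheme renders (3) ISpS. It uses no acknowledgments and no bound on $x(0)$ or $w$.*

*(b) If the disturbance is additive and $C(g,p)<h$, then $(g,p)$ fails at some finite level $M$.*

Since $h\le L_x$, every packet size allowed by (1) satisfies (a) with $p=1$.

**Corollary 1.** *In the setting of Theorem 1, let the disturbance be additive. If $2^g+1<e^{hT}$, no scheme with $g$-bit packets achieves ISpS. If $2^g+1>e^{hT}$, the infimum of the worst-case payload rate over such schemes achieving ISpS is*
$$\frac{gp^*}{T}=\frac{h-\eta(p^*)/T}{\ln2},$$
*where $p^*$ is the smallest root of $\eta(p)+pg\ln2=hT$.*

Thus, when $h>0$, timing lowers the payload rate strictly below $h/\ln2$ for every delay bound.

The next result retains the prescribed accuracy $J$ of [1, Thm. 1]. Put
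$$\Upsilon_t(\rho)=\rho e^{ht}+L_wM\int_0^te^{hs}\,ds.$$

**Theorem 2.** *Let $n=1$ and let Assumptions 1 and 3 hold. Given $M\ge0$ and $J>\Upsilon_\gamma(0)$, let $\rho>0$ solve $\Upsilon_\gamma(\rho)=J$. Suppose that*
$$2^g+1>\Upsilon_T(\rho)/\rho.\tag{8}$$
*Then there is a scheme that transmits at a slot exactly when $|z|$ exceeds a fixed threshold, and has the following property. If $|z(0)|<J$ and $\|w\|\le M$, then $|z(t_c^+)|\le J$ at every reception and the state is bounded.*

Condition (1) implies (8), because $h\le L_x$ and $\rho\le J$. Unlike [1, Thm. 1], Theorem 2 chooses the input as well as the quantizer.

## VI. Extension to vector systems

Condition (1) depends on $J$ and $M$ only through $J/M$. A fixed packet size therefore gives an error bound proportional to $M$. We take this as the objective in higher dimension.

**Definition 4.** The pair $(g,p)$ permits *finite-gain tracking* if there is $\Gamma\ge1$ with the following property. For every $M>0$, some $(g,p)$-scheme with burst at most $\Gamma$ keeps $x$ bounded and $|z(t)|\le\Gamma M$ for all $t$, whenever $|x(0)|\le M$ and $\|w\|\le M$.

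**Theorem 3.** *Let $n\ge1$, let Assumption 1 hold, and let $h$ be given by (5).*

*(a) If Assumption 3 holds and $C(g,p)>h$, then $(g,p)$ permits finite-gain tracking, and some $(g,p)$-scheme renders (3) ISpS.*

*(b) If the disturbance is additive and $C(g,p)<h$, then $(g,p)$ does not permit finite-gain tracking.*

*(c) In the setting of (b), suppose that $f_0(x,u)=\varphi(x)+\theta(x)+Bu$, where $\theta$ is bounded, $\varphi$ is Lipschitz, and $\varphi(sx)=s\varphi(x)$ for $s>0$. Then $(g,p)$ fails at some finite level. In particular, no $(g,p)$-scheme achieves ISpS.*

**Remark 1.** The saving in bits has a price. The inputs of Lemma 1 are large and switch rapidly, and the resulting bounds on the state may be far larger than those of [1]. Also, the converses use large disturbances. For one fixed small $M$, a capacity below $h$ may suffice. •

## VII. Future work

We have not decided the boundary case $C(g,p)=h$, nor the least rate for a fixed $M$ or under a prescribed bound on the state. For vector plants outside the class in Theorem 3(c), we proved that $h$ is necessary for finite-gain tracking only. The exact threshold for ISpS of those plants remains open.

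## References

[1] M. J. Khojasteh, M. Hedayatpour, and M. Franceschetti, "Theory and implementation of event-triggered stabilization over digital channels," arXiv:1904.05016, 2019.

[2] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," *IEEE Trans. Autom. Control*, 2020.

[3] M. J. Khojasteh, M. Hedayatpour, J. Cortés, and M. Franceschetti, "Exploiting timing information in event-triggered stabilization of linear systems with disturbances," arXiv:1805.01969.

[4] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, 2017.

[5] D. Liberzon and J. P. Hespanha, "Stabilization of nonlinear systems with limited information feedback," *IEEE Trans. Autom. Control*, 2005.

[6] R. Dou and Q. Ling, "Model-based periodic event-triggered control strategy to stabilize a scalar nonlinear system," *IEEE Trans. Syst., Man, Cybern.: Syst.*, 2021.

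[7] D. Liberzon and D. Nešić, "Input-to-state stabilization of linear systems with quantized state measurements," *IEEE Trans. Autom. Control*, 2007.

[8] Y. Sharon and D. Liberzon, "Input to state stabilizing controller for systems with coarse quantization," *IEEE Trans. Autom. Control*, 2012.

[9] M. Zamani and G. Yang, "Input-to-state stabilization of linear systems under data-rate constraints," arXiv:2603.28016, 2026.

[10] G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, 2004.

[11] A. Da Silva and C. Kawan, "Invariance entropy of hyperbolic control sets," arXiv:1408.2416.

[12] C. Kawan and A. Da Silva, "Invariance entropy for a class of partially hyperbolic sets," arXiv:1711.01181.

[13] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, 1976.

[14] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," arXiv:1309.0319.

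[15] W. Geller and M. Misiurewicz, "Coarse entropy," *Fund. Math.*, 2021.

## Appendix

### A. Notation

The Euclidean norm is $|\cdot|$, and $B_b$ is the closed ball of radius $b$ about the origin. For a matrix, $\|\cdot\|$ is the operator norm, the $\sigma_i$ are the singular values, and $\Lambda^k$ is the $k$-th exterior power, with $\Lambda^0\Phi=1$. For a signal, $\|w\|=\sup_s|w(s)|$ and $|w|_t=\sup_{s\le t}|w(s)|$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones.

Inputs and disturbances are measurable and locally bounded. Solutions are understood in the sense of Carathéodory. If they are not unique for some $w\ne0$, our statements apply to all of them.

### B. Proof of Lemma 1

Put $G_{a,v}(e)=f_0(a+e,v)-f_0(a,v)$. This function vanishes at $e=0$, is $L_x$-Lipschitz in $e$, and is $2L_x$-Lipschitz in $a$. The difference $e=x-y$ obeys $\dot e=G_{y,u}(e)+d$, with $|d|\le L_wM$. Hence $|e|$ and $|\dot e|$ are bounded on $[0,\tau]$ by some $R'$ that does not depend on the input.

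Fix $\varepsilon'>0$. Comparing two overlapping cubes shows that $\partial_xf_r(\cdot,v)$ is $2\sqrt nL_x/r$-Lipschitz. So, for $|e|\le R'$ and uniformly in $(a,v)$,
$$\partial_xf_r(a,v)\,e=f_r(a+e,v)-f_r(a,v)+O(1/r).$$
The difference on the right is the mean of $G_{a',v}(e)$ over $a'$ in a cube. Riemann sums approximate this mean uniformly in $e$.

The set $\mathcal A$ is compact and lies in $\mathcal A_r$ for arbitrarily large $r$. It follows that there are finitely many pairs $(a_l,v_l)$ such that every $\bar A\in\mathcal A$ has convex weights $\vartheta_l$ with
$$\Big|\sum_l\vartheta_lG_{a_l,v_l}(e)-\bar Ae\Big|\le\varepsilon'\qquad\text{for }|e|\le R'.\tag{9}$$

Divide $[0,\tau]$ into steps of small length $\delta$. In each step but the last, let $\bar A\in\mathcal A$ be the mean of $A(\cdot)$ over the step, and split the step into parts of lengths $\vartheta_l\delta$. In part $l$, steer $y$ to within $\delta$ of $a_l$ in time at most $\delta^2$, stopping if the part ends first. Then hold the input at $v_l$. During the hold, $|y-a_l|=O(\delta)$. Here and below, constants may depend on the pairs but not on $\delta$.

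In the last step, steer to within $\delta$ of the origin and hold the input at $0$. Then $|y(\tau)|=O(\delta)$.

Within a step, $e$ varies by $O(\delta)$. By (9), the integral of $G_{y,u}(e)-A(t)e$ over any step but the last has norm at most $\varepsilon'\delta+O(\delta^2)$. The integrand is always bounded by $2L_xR'$. Its integral over any $[0,t]$ thus has norm at most $\varepsilon'\tau+O(\delta)$. Gronwall's inequality gives
$$|e-\xi|\le(\varepsilon'\tau+O(\delta))\,e^{L_x\tau}.$$
Choose first $\varepsilon'$ and then $\delta$ small. ∎

### C. Proof of Lemma 2

Let $\|w\|\le M$, and choose $i^*\ge2$ with $M_{i^*}\ge M$. A bound on $i_k$ confines $v_k$ to a finite set of bounded inputs. Hence bounds on $i_k$, $|x_k|$ and $M$ bound the state throughout block $k$. We use three facts.

(i) *A success at a level $i\ge i^*$ is followed by a success at level $i-1$.* The test gives $x_{k+1}\in K_i$, and (7) gives $\operatorname{dist}(x_{k+1},P_{ij})\le\kappa M_i$. By Definition 3 and $M_{i-1}\le M_i$, the next test passes.

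(ii) *After any success at level $i$, $\operatorname{dist}(x_{k+1},K_i)\le\kappa M$.* This follows from (7).

(iii) *From any block $k$, the number of blocks until a success, and the levels and states until then, are bounded in terms of bounds on $i_k$, $|x_k|$ and $M$.* After an overflow the input is zero. With zero input, (7) gives $|x_{l+1}|\le e^{L_x\tau}|x_l|+c+\kappa M$ for a constant $c$. The test passes as soon as $e^{L_x\tau}|x_l|+c\le r_{i_l}/2$. During consecutive overflows, the bound on $|x_l|$ grows geometrically with ratio $e^{L_x\tau}$, while $r_{i_l}$ grows with ratio at least $2e^{L_x\tau}$. This proves (iii).

Let $|x(0)|\le\rho$. By (iii) and (i), a success at a level below $i^*$ occurs. The time until then, and the state until then, are bounded in terms of $\rho$ and $M$. By (ii), the next block starts with level and state bounded in terms of $M$ alone. Facts (iii) and (i) then bound the state in terms of $M$ until the next success below $i^*$, and so on.

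Consequently, $|x(t)|\le\bar b(\rho,M)$ for all $t$, and $|x(t)|\le b(M)$ for $t\ge t^*(\rho,M)$. Rounding the arguments up to integers and taking maxima makes these three functions nondecreasing.

If $|x(0)|\le M+1$, then $|x(t)|\le\bar b(M+1,M)$. Otherwise, with $\rho=|x(0)|$,
$$|x(t)|\le b(M)+\bar b(\rho,\rho)\,e^{t^*(\rho,\rho)}e^{-t}.$$
A nondecreasing function on $[1,\infty)$ is dominated there by a $\mathcal K_\infty$ function. This yields Definition 1 with $\|w\|$ in place of $|w|_t$. By causality, $\|w\|$ may be replaced with $|w|_t$. ∎

### D. Proof of Lemma 3

(a) By (2) and (5), for large $m$ there is $\Phi\in\mathcal S_\tau(\mathcal A)$ with $(17\sqrt n)^n\omega(\Phi)<W_m(p)$. The ellipsoid $\Phi B_1$ lies in a box with sides $2\sigma_i(\Phi)$. So it is covered by $N\le(17\sqrt n)^n\omega(\Phi)$ cubes of diameter $1/8$. Pulling back and scaling, we write $B_b$ as a union of $N$ nonempty sets $P_j$ with $\operatorname{diam}\Phi P_j\le b/8$.

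Take $u_j$ from Lemma 1, with $y_0\in P_j$, $R=2b$, $M=0$, $\varepsilon=b/16$, and a signal $A(\cdot)$ that generates $\Phi$. Every nominal solution from $P_j$ then ends within $b/16+b/16+b/8=b/4$ of the origin. By (7), the claim holds with $\Gamma_0=4\kappa(e^{L_x\tau}+1)$.

(b) After a reflection of $x$, we may assume $f_0(0,u)\ge-c$ for all $u$. Then $f\ge-c-L_x|x|-L_w|w|$. So there is $c_1$ such that, for every input and every $M$,
$$x(0)\ge-\kappa M,\quad\|w\|\le M\quad\Longrightarrow\quad x(t)\ge-c_1(1+M)\ \text{ on }[0,\tau].\tag{10}$$

For large integers $k\ge k_0$, choose nondecreasing unbounded numbers $M(k)\le\sqrt k$ such that Assumption 2 applies, with $M=M(k)$, to all $|x|\ge k$. By continuity and compactness, $[k,k+1]$ has a finite open cover on each member of which one constant input makes $f$ uniformly negative for $|w|\le M(k)$. The same holds with the opposite sign on $[-k-1,-k]$.

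Subdivide each $[k,k+1]$ finely enough. We obtain points $k_0=b_0<b_1<\cdots\to\infty$ and constant inputs $u_i^\pm$ such that
$$\pm f(\pm x,u_i^\pm,w)\le-\frac{b_i-b_{i-1}}{\tau}\qquad\text{for }x\in[b_{i-1},b_i],\ |w|\le M_i.$$
Here $M_i=M(k)$ when $[b_{i-1},b_i]\subset[k,k+1]$. Under $u_i^+$, no solution crosses $b_i$ or $b_{i-1}$ upward, and $x(0)\le b_i$ implies $x(\tau)\le b_{i-1}$. Take $k_0\ge5$ so large that $c_1(1+M_i)$ and $\kappa M_i$ are at most $b_{i-1}/4$.

The two cells will be the nonnegative and nonpositive parts of $K_i$.

*Case 1: $f_0(0,\cdot)$ is also bounded above.* We may take $c$ with $|f_0(0,\cdot)|\le c$ from the start. Put $K_i=[-b_i,b_i]$. By (10), $u_i^+$ takes $[-\kappa M_i,b_i]$ into $[-b_{i-1}/4,b_{i-1}]\subset K_{i-1}$. The other cell is treated symmetrically with $u_i^-$.

*Case 2: $f_0(0,\cdot)$ is unbounded above.* Put $K_i=[-b_i/4,b_i]$. The nonnegative cell is treated as in Case 1. For the other cell, the initial states to be considered satisfy $|x(0)|\le b_i/4$. A constant input with $f_0(0,u)$ large takes the nominal solution from $0$ to $b_i/2$ in an arbitrarily short time $\delta$. For small $\delta$, estimate (7) on $[0,\delta]$ gives $|x(\delta)-b_i/2|\le b_i/3$. So $x(\delta)\in[0,b_{i-1}]$. Apply $u_i^+$ for the remaining time. The state stays at most $b_{i-1}$ and, by (10), at least $-b_{i-1}/4$. ∎

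### E. Proof of Lemma 4

*Step 1: a submultiplicative function.* The persistent minors, viewed as functions on $\mathcal S$, span a finite-dimensional space $\mathcal V$, since they are polynomials of degree at most $n$. Choose a basis $\mu_0=1,\mu_1,\dots,\mu_q$ consisting of persistent minors.

If $\mu$ is persistent and $\Psi\in\mathcal S$, then $\Phi\mapsto\mu(\Phi\Psi)$ and $\Phi\mapsto\mu(\Psi\Phi)$ are persistent minors, because $\mathcal S$ is a semigroup. Hence $\mu_l(\Phi\Psi)=\sum_ia_{li}(\Psi)\mu_i(\Phi)$. Evaluate this at points $\Phi_0,\dots,\Phi_q\in\mathcal S$ for which the matrix $[\mu_i(\Phi_j)]$ is invertible. This shows that $a_{li}\in\mathcal V$, so there are constants with
$$\mu_l(\Phi\Psi)=\sum_{i,j}c_{lij}\,\mu_i(\Phi)\mu_j(\Psi)\qquad\text{for }\Phi,\Psi\in\mathcal S.$$
For large $c_1\ge1$, the function $\Theta=c_1\max_l|\mu_l|\ge1$ is therefore submultiplicative on $\mathcal S$. Every persistent minor is bounded in absolute value by a constant multiple of $\Theta$.

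Fix $a<H(\mathcal B)$. Call $(\Phi,t)$ *slow* if $t>0$, $\Phi\in\mathcal S_t(\mathcal B)$ and $\Theta(\Phi)<e^{at}$. If no slow pair exists for any such $a$, the lemma holds with $c_0=1/c_1$. Suppose that one exists. Then $a>0$.

*Step 2: an almost extremal pair.* For a slow pair, let $e^{t\chi_1}\ge\dots\ge e^{t\chi_n}$ be the moduli of the eigenvalues of $\Phi$. Put $s_k=\chi_1+\dots+\chi_k$, with $s_0=0$, and $\Sigma=\sum_ks_k$. The spectral radius of $\Lambda^k\Phi$ is $e^{ts_k}$.

Since $|\chi_i|\le\max_{A\in\mathcal B}\|A\|$, the sum $\Sigma$ is bounded below. Fix $\delta>0$ and take a slow pair whose $\Sigma$ is within $\delta$ of the infimum. We claim that, for $0<k<n$,
$$\Delta:=\chi_k-\chi_{k+1}>2\delta\quad\Longrightarrow\quad s_k<a.\tag{11}$$

Write the real spectral projection of $\Phi$ for its $k$ eigenvalues of largest modulus as $UV^\top$, with $V^\top U=I$. Put $\mu(\Psi)=\det(V^\top\Psi U)$. Then $|\mu(\Phi^N)|=e^{Nts_k}$. If $\mu$ is persistent, this is at most a constant times $\Theta(\Phi)^N$ for all $N$, and so $s_k<a$.

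Suppose instead that $\mu(Q)=0$ for some $Q\in\mathcal S_{t'}(\mathcal B)$. The matrix $\Lambda^k\Phi$ has a simple dominant eigenvalue, with spectral projection $\Pi=\Lambda^k(UV^\top)$. Its other eigenvalues have modulus at most $e^{t(s_k-\Delta)}$. Moreover,
$$\Pi\,(\Lambda^kQ)\,\Pi=\mu(Q)\,\Pi=0.$$
So the leading term of $\Lambda^k(\Phi^NQ\Phi^N)$ vanishes. By Gelfand's formula,
$$\|\Lambda^k(\Phi^NQ\Phi^N)\|\le e^{Nt(2s_k-\Delta)+o(N)},\qquad\|\Lambda^j(\Phi^NQ\Phi^N)\|\le e^{2Nts_j+o(N)}\ \text{ for all }j.$$
The pair $(\Phi^NQ\Phi^N,\,2Nt+t')$ is slow for large $N$, by submultiplicativity. Norms bound spectral radii, so its sum is at most $\Sigma-\Delta/2+o(1)$. This is eventually below the infimum, which is impossible. Hence $\mu$ is persistent and (11) holds.

*Step 3: conclusion.* We have $s_0<a$. We also have $s_n<a$, because the determinant is a persistent minor. Let $k_1<k_2$ be consecutive indices among those with $s_k<a$. By (11), the second differences of $s$ strictly between them are at least $-2\delta$. Therefore
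$$s_k\le a+\delta(k-k_1)(k_2-k)\le a+n^2\delta\qquad\text{for }k_1\le k\le k_2.$$
Applying the definition of $H$ to the powers of $\Phi$ gives $H(\mathcal B)\le\max_ks_k\le a+n^2\delta$. For small $\delta$ this contradicts $a<H(\mathcal B)$. ∎

### F. Proof of Lemma 5

Write $H=H(\mathcal B)$, and let $\mathcal B'$ be the closed $\varepsilon$-neighborhood of $\mathcal B$, which is convex. As $\varepsilon\to0$, $\mathcal S_t(\mathcal B')$ converges to the compact set $\mathcal S_t(\mathcal B)$. So we can choose $\varepsilon=\varepsilon(t)$ such that, on $\mathcal S_t(\mathcal B')$, no $\mu_l$ vanishes and $\max_l|\mu_l|\ge c_0e^{Ht}/2$.

The variational equation gives $\partial_x\phi\in\mathcal S_t(\mathcal B')$. The difference of two solutions obeys a linear equation whose matrix is a mean of $\partial_xF$ along a segment. Hence, for all $x,x'$,
$$\phi(x)-\phi(x')=\Psi(x-x')\quad\text{for some }\Psi\in\mathcal S_t(\mathcal B').\tag{12}$$

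Let $X_l$ be the part of $X\cap\phi^{-1}(X')$ on which $|\mu_l(\partial_x\phi)|\ge c_0e^{Ht}/2$. These sets cover $X\cap\phi^{-1}(X')$. If $X_0$ is nonempty, then $e^{-Ht}\ge c_0/2$ and the bound is trivial.

For $l\ge1$, write $\mu_l(\Psi)=\det(V^\top\Psi U)$, where $U$ and $V$ have rank $k\ge1$. Fix $x_0$ orthogonal to the range of $U$, and consider the map
$$\mathbb R^k\ni y\mapsto V^\top\phi(x_0+Uy).$$
It is injective by (12), because $\mu_l(\Psi)\ne0$. Its Jacobian determinant is $\mu_l(\partial_x\phi)$. It sends the slice $\{y:x_0+Uy\in X_l\}$ into a ball of radius $\|V\|\rho$.

By change of variables, the slice has $k$-dimensional volume $O(\rho^ke^{-Ht})$. The slice is empty unless $x_0$ lies in an $(n-k)$-dimensional ball of radius $\rho$. Fubini's theorem gives $\operatorname{vol}X_l=O(\rho^ne^{-Ht})$, with constants that depend only on $\mathcal B$. Sum over $l$. ∎

### G. Proof of Lemma 6

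Choose $p'>p$ with $C(g,p')<H(\mathcal B)$. Let every delay equal $\gamma$, and let $w=F(x,u)-f_0(x,u)$. Slot by slot, this defines one run of $\dot x=F(x,u)$ for each initial state, with $\|w\|\le M$. The input on $[0,mT)$ is determined by the word in the first $m$ slots.

For an integer $\rho\ge1$, let $Z_\rho$ be the set of initial states whose run stays in $B_\rho$ and uses at most $p'm$ of the first $m$ slots for every $m\ge\rho$. Apply Lemma 5 to the input of each word. The outer measure of $Z_\rho$ is at most
$$W_m(p')\,c\rho^ne^{-H(\mathcal B)mT}$$
for all $m\ge\rho$, so it is zero by (2). Every bounded run with $R_s\le gp/T$ starts in some $Z_\rho$. ∎

### H. Proofs of Theorem 1 and Corollary 1

For (a), suppose first that $f_0(0,\cdot)$ is unbounded above and below. Then Assumption 3 holds, and Lemmas 3(a) and 2 apply. Otherwise, choose $m$ with $W_m(p)\ge3$ and use Lemmas 3(b) and 2.

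For (b), we have $H(\mathcal A_r)=\max\{0,\lambda_r\}\to h$. Choose $r$ with $H(\mathcal A_r)>C(g,p)$. By (4), Lemma 6 applies with $F=f_r$, $\mathcal B=\mathcal A_r$ and $M=L_xr$.

For the corollary, note that $R_s\le g/T$ in every run. The first claim is therefore (b) with $p=1$. Next, $\eta(p)+pg\ln2$ increases strictly from $0$ to $\ln(2^g+1)$ on $[0,2^g/(2^g+1)]$. So (a) applies to every $p>p^*$, and (b) applies to every $0<p<p^*$. ∎

### I. Proof of Theorem 2

Put $N=2^g+1$. By (8), $J\le\Upsilon_T(\rho)<N\rho$. So there are $0<\rho'<\rho$ and $\varepsilon>0$ with
$$\Upsilon_\gamma(\rho')+2\varepsilon\le J\le N\rho',\qquad\Upsilon_T(\rho')+2\varepsilon\le N\rho'.$$
We show by induction that $|z(kT)|\le N\rho'$ before any update in slot $k$. This holds for $k=0$.

Split the interval of radius $N\rho'$ about $\hat x(kT)$ into $N$ cells of radius $\rho'$. The sensor stays silent for the middle cell, that is, when $|z(kT)|\le\rho'$. It names any other cell with $g$ bits. Let $\bar x$ be the nominal solution that starts at time $kT$ from the center of the selected cell. The estimate evolves nominally and is replaced by $\bar x$ on reception. In a silent slot it already equals $\bar x$.

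During the slot, use the input of Lemma 1 with $\tau=T$, $A\equiv\lambda$, $R=N\rho'+1$, and $y_0$ an integer nearest to $\hat x(kT)$. Apply that lemma to $x$ and to $\bar x$, and subtract. Since $\lambda\le h$ and $|d|\le L_wM$,
$$|x-\bar x|(kT+t)\le\Upsilon_t(\rho')+2\varepsilon,\qquad0\le t\le T.$$
For $t\le\gamma$ this is at most $J$. For $t=T$ it closes the induction.

Finally, $|\hat x((k+1)T)|\le\varepsilon+Re^{L_xT}$ by (7). So only finitely many values of $y_0$ occur, and hence only finitely many inputs. The state is therefore bounded. ∎

### J. Proof of Theorem 3

(a) ISpS follows from Lemmas 3(a) and 2. For finite-gain tracking, use Lemma 3(a) with the single radius
$$b=M\max\{\Gamma_0,\ 2(e^{L_x\tau}+\kappa)\}.$$
In the first block, apply an input that takes the nominal solution from $0$ into $B_{b/2}$. Lemma 1 provides one. By (7), both $x(\tau)$ and its nominal prediction from $x(0)$ lie in $B_b$.

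In each block, the sensor sends the index $j$ of a cell that contains the nominal prediction, and the controller applies $u_j$ in the next block. The state is within $\kappa M$ of the prediction. By Lemma 3(a) and induction, both lie in $B_b$ at the end of every block.

Let $\hat x$ be the nominal solution from $0$ in the first block, and from a fixed point of the announced cell in each later block. Then $|z|\le2be^{L_x\tau}+\kappa M$, which is a fixed multiple of $M$. Finitely many inputs are used, so the state is bounded. The burst is at most $m$, which does not depend on $M$.

(b) Suppose that Definition 4 holds with some $\Gamma$. Choose $p'>p$ with $C(g,p')<h$. Fix $m\ge\Gamma/(p'-p)$ and put $t=mT$. Take $c$ and $\varepsilon(t)$ from Lemma 5 with $\mathcal B=\mathcal A$. Then choose $r=2^j$ so large that $\mathcal A_r$ lies within $\varepsilon(t)$ of $\mathcal A$.

Run the scheme for $M=\sqrt nL_xr$, with all delays equal to $\gamma$ and $w=f_r-f_0$. This disturbance is admissible by (4). The slots in $[0,t]$ carry one of at most $W_{m+1}(p')$ words. Each word determines the input and $\hat x(t)$. The initial states in $B_M$ that produce a given word are thus mapped into one ball of radius $\Gamma M$. Lemma 5 with $F=f_r$ gives
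$$M^n\operatorname{vol}B_1\le W_{m+1}(p')\,c\,(\Gamma M)^ne^{-hmT}.$$
The factor $M^n$ cancels, and $c$ does not depend on $m$. Letting $m\to\infty$ contradicts (2).

(c) Let $\varphi_r$ and $\theta_r$ be the means of $\varphi$ and $\theta$ over cubes of side $r$. Homogeneity gives $\partial_x\varphi_r(rx)=\partial_x\varphi_1(x)$, and boundedness of $\theta$ gives $\partial_x\theta_r=O(1/r)$. Hence
$$\partial_x\varphi_1(x)=\lim_{j\to\infty}\partial_xf_{2^j}(2^jx,0)\in\mathcal A.$$
The field $F=\varphi_1(x)+Bu$ is at bounded distance from $f_0$. Apply Lemma 6 with $\mathcal B=\mathcal A$. ∎

### K. Additional remarks

**Remark 2.** The work [1] assumes a feedback $\mathfrak U$ such that the solutions of $\dot x=f(x,\mathfrak U(x-z),w)$ satisfy
$$|x(t)|\le\beta'(|x(0)|,t)+\Pi'(|z|_t)+\psi'(|w|_t),$$
with $\beta'\in\mathcal{KL}$ and $\Pi',\psi'\in\mathcal K_\infty$. This implies Assumption 2 with $u=\mathfrak U(x)$.

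Indeed, let $b>\Pi'(1)+\psi'(M)$, and suppose that $f(b,\mathfrak U(b),w)\ge0$ for a constant $|w|\le M$. Start at $b$. The error $z=x-b$ freezes the input and gives a solution that stays in $[b,b+1]$ for a fixed positive time. The error $z=0$ then returns the state to $b$. Repeating this cycle keeps $x\ge b$ forever with $|z|\le1$, which contradicts the estimate. Negative states are treated in the same way. •

**Remark 3.** Suppose that the disturbance is additive and Assumption 2 is violated for some $M$, say at arbitrarily large $b>0$. Then $f_0(b,u)+M\ge0$ for all $u$. Under $w\equiv M$, the solution from $b$ never falls below $b$, whatever the input. So no scheme achieves ISpS. •

### L. Examples

*The plant of [1].* For $\dot x=2x+\sin x+u+w$ we have $L_x=3$, $L_w=1$ and $h=2$. Take $\gamma=0.99$, $\alpha=0.01$, $M=0.1$ and $J=(e^{3\gamma}-1)M/3+0.01$, as in [1], where (1) requires 15 bits.

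- In Theorem 2, $\rho\approx0.0434$ and $\Upsilon_T(\rho)/\rho\approx14.75$. So 4 bits give the same $J$.
- Since $5<e^2<9$, the least packet size for ISpS is 3 bits. Lemma 6 with $F=2x+u$ shows that 2 bits already fail at level $M=1$.
- With $g=3$, Corollary 1 gives a least payload rate of about $1.95$ bits/s, while $h/\ln2\approx2.89$.

*A slope that keeps oscillating.* Let $f_0=2x+x\sin\ln(1+|x|)+u$. The derivative in $x$ is at least $2-\sqrt2$ everywhere, and it is arbitrarily close to this value on arbitrarily long intervals. Hence $h=2-\sqrt2$, although $L_x=2+\sqrt2$ and the slope at the origin is $2$.

*A second-order plant.* Consider the nominal dynamics $\ddot y=\varphi(y)+u$ with $\varphi$ Lipschitz, and let $\lambda$ be the slope (6) of $\varphi$. Assumption 3 holds. The set $\mathcal A$ consists of the matrices $\begin{pmatrix}0&1\\k&0\end{pmatrix}$ with $k$ in an interval whose left end is $\lambda$. The constant choice $k=\lambda$ gives $h\le\sqrt{\max\{0,\lambda\}}$. If $\lambda>0$, all these matrices are nonnegative, so every transition matrix dominates that of the constant choice entrywise. Thus $h=\sqrt{\max\{0,\lambda\}}$.
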